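\documentclass[a4paper,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}

\title[Randomized sequential action control]{Randomized Sequential Action Control of Smooth Semilinear Equations with Finitely Many Inputs: Global Near-Optimality and Stabilization at High Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sequential action control (SAC) computes each control value from one prediction and one adjoint state. We study the variant in which the prediction uses a fresh sample of white noise as reference control, while the plant remains deterministic. We consider semilinear equations in Hilbert spaces with finitely many mildly regular actuators and with $C^3$ data having bounded derivatives. For fast sampling and a suitably high gain, we prove that with high probability the closed loop performs at least as well as the average prediction, up to any given tolerance. With a gain depending on the predicted cost, SAC then comes arbitrarily close to the global infimum of a nonnegative, possibly nonconvex, state cost. With high probability it also stabilizes exponentially on every ball on which open-loop controls of proportional size do so. No controllability of a linearization is assumed. The sufficient sampling rate is polynomial in the reciprocal of the probability that a prediction meets the goal, and it can be very large. Applications include the two-dimensional Navier--Stokes equations with four forced modes.
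\end{abstract}

\maketitle

\section{Introduction}

Between two measurements, a controller for a partial differential equation (PDE) often has time for no more than one or two simulations. It is therefore natural to ask what can be achieved in closed loop on such a budget. We study this question for semilinear equations
\begin{equation}\label{eq:plant}
 \dot y(t)=Ay(t)+F(y(t))+Bu(t),\qquad y(0)=y_0,
\end{equation}
with state in a Hilbert space $H$ and input $u(t)\in\RR^d$. The goals are to minimize a cost, to reach a target set, or to stabilize the origin. Bounded inputs that enter nonlinearly are brought into this form by adding an integrator.

Sequential action control (SAC), due to Ansari and Murphey \cite{AM}, meets this budget. It predicts the state under a reference control, solves the adjoint equation, and obtains the next control value from a formula. Brodskyi, Hante and Seidel \cite{BHS} carried the method over to Hilbert spaces. They identified the linearized closed loop for linear-quadratic problems and proved local stability for an unstable heat equation controlled on the whole interval. For nonlinear systems there is a basic obstacle: the adjoint state can be orthogonal to the actuators far from the goal, and then SAC does nothing. For ordinary differential equations, the iterative version in \cite{TM} obtains stability by imposing a contractive constraint on the cost. The second-order version in \cite{MMM} guarantees descent when the control vector fields and the first-order Lie brackets span the state space. This condition cannot hold for a PDE with finitely many inputs.

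We show that the obstacle is removed by drawing the reference control at random at each sampling time. A step still takes one forward and one adjoint solve, no plan is stored, and the reference control is never applied to the plant. Our results require $C^3$ data with bounded derivatives, mildly regular actuators (Assumption~\ref{ass:main}), fast sampling, and a gain that grows as a small power of the sampling rate. Under these conditions the following statements hold with high probability.
\begin{enumerate}
\item For a nonnegative state cost on a fixed time interval, SAC with a shrinking horizon attains the \emph{global} infimum up to any given tolerance (Theorem~\ref{thm:global}).
\item Time-invariant SAC with a moving horizon, and with a discounted cost that rewards a given open set, enters that set in almost minimal time, provided the set is reachable within the horizon (Theorem~\ref{thm:moving}).
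\item Repeated shrinking-horizon stages stabilize exponentially on every ball on which this is possible with open-loop controls proportional in size to the state (Theorem~\ref{thm:stab}).
\end{enumerate}
No convexity, bracket condition, parabolicity or stabilizability of the linearization is assumed.

All three statements follow from a comparison of the closed loop with the average prediction (Theorem~\ref{thm:main}). This resembles the improvement property of rollout \cite{BTW}, but there the model and the plant agree. Here the averaged cost solves a Kolmogorov equation whose second-order term is missing in the plant. The main observation is that this term can do harm only where the averaged cost has negative curvature in an actuated direction, and that the closed loop spends almost no time at such points. We prove this by adapting the coupling argument for saddle points of Jin et al.\ \cite{Jin} to a PDE and a time-dependent objective. The argument needs gradient noise in the directions of negative curvature. This property was introduced as a hypothesis in \cite{Dan}. For the SAC gradient we show that it holds automatically.

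Random predictions and exponential weighting of costs are familiar from path integral control \cite{Kappen,WAT}. They are also used in stochastic versions of SAC \cite{NS,Nish}, where the noise describes the plant or its environment. Smoothing with decreasing variance is the idea of graduated optimization \cite{BZ,HLS}, and it is combined with a transformed objective in \cite{Xu}. Recent global and semi-global convergence results for sampling methods \cite{FB,Yi} concern an iteration on a stored finite-dimensional decision variable. In our setting the only iterate is the state of the plant, and each action is final. We make no claim of efficiency. The sampling rate in Theorem~\ref{thm:global}(i) is polynomial in the reciprocal of the probability that a random prediction is good, and this probability may be tiny.

Section~\ref{sec:framework} sets up the method and proves the comparison theorem. Section~\ref{sec:closed} derives the three statements above. Section~\ref{sec:examples} treats constrained inputs, the heat and Navier--Stokes equations, and deterministic feedback laws for finite-dimensional models. Section~\ref{sec:conclusion} lists open questions.

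\section{A Hilbert space framework for randomized SAC}\label{sec:framework}

Let $H$ be a real separable Hilbert space and fix $T>0$. We write $|\cdot|$ for the norms of $H$ and $\RR^d$, $\|\cdot\|$ for operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Further, $D$ is the Fr\'echet derivative with respect to the state, $\nabla$ is the gradient, and $B^*$ is the Hilbert space adjoint of $B$.

\subsection{The randomized SAC principle}

We work under the following hypotheses.

\begin{Assumption}\label{ass:main}
The operator $A$ generates a strongly continuous semigroup on $H$, the map $B\colon\RR^d\to H$ is linear, and $H$ is continuously and densely embedded in a Banach space $H_-$. There are $M\ge1$ and $\vartheta\in(0,\frac12]$ such that, for $0<s\le T$,
\[
 \|e^{sA}\|+\|B\|\le M,\qquad \|e^{sA}\|_{H_-\to H}\le Ms^{\vartheta-1},\qquad \|e^{sA}B-B\|\le Ms^{\vartheta}.
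\]
The map $F\colon H\to H_-$ is of class $C^3$, and its first three derivatives are bounded by $M$.
\end{Assumption}

The choice $H_-=H$ admits every strongly continuous semigroup, including those of hyperbolic equations. A larger space $H_-$ allows parabolic nonlinearities that lose derivatives. The condition on $B$ holds, for example, if $B$ maps into $D(A)$.

We fix an exponent $a\in(0,\vartheta)$. Unless stated otherwise, $C$ denotes constants depending only on $M,\vartheta,T,d,a$.

For $y\in H$ and $z\in C([0,T];H)$ consider
\begin{equation}\label{eq:mild}
 x_s=e^{sA}y+\int_0^se^{(s-r)A}F(x_r)\,dr+z_s,\qquad 0\le s\le T.
\end{equation}
The contraction principle and the singular Gronwall inequality \cite[Lemma~7.1.1]{Henry} give a unique continuous solution. On each interval $[0,s]$ it depends on $z$ with Lipschitz constant $C$ in the supremum norm. It is of class $C^3$ in $y$, and its first three derivatives are bounded by $C$, uniformly in $y$ and $z$. We use three choices of $z$.
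\begin{itemize}
\item $z=0$ gives the free flow $S_sy$.
\item $z^u_s=\int_0^se^{(s-r)A}Bu(r)\,dr$ gives the mild solution $y^u(s)$ of \eqref{eq:plant} with initial state $y$.
\item $Z_s=\int_0^se^{(s-r)A}B\,dW_r$, with a standard Brownian motion $W$ in $\RR^d$, gives the \emph{prediction} $Y_s(y)$ for the reference control $u_1=\dot W$. Here $Z$ is a centered Gaussian process with continuous paths \cite[Chapter~5]{DZ}.
\end{itemize}

Let $\phi\in C_b^3(H)$, that is, $\phi$ is of class $C^3$ and bounded together with its first three derivatives. Let $\beta\ge0$. We enlarge $M$ so that it also bounds these quantities and $\beta$. The predicted cost at time $t\in[0,T]$ is one of
\begin{align}
 J_t(y)&=\phi(Y_{T-t}(y)) &&\text{(shrinking horizon)},\tag{S}\\
 J_t(y)&=\int_0^Te^{-\beta s}\phi(Y_s(y))\,ds &&\text{(moving horizon)}.\tag{M}
\end{align}
Running costs will be included in (S) by extending the state. The gradient $\nabla J_t(y)$ is the initial value $p(0)$ of the adjoint state along the prediction. In case (S) the adjoint problem, understood by transposition, is
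\[
 \dot p=-(A+DF(Y_s))^*p,\qquad p(T-t)=\nabla\phi(Y_{T-t}).
\]
In case (M) one adds $-e^{-\beta s}\nabla\phi(Y_s)$ to the right-hand side and sets $p(T)=0$. It is solved for the one path that has been drawn. We put
\[
 G_t(y)=B^*\nabla J_t(y).
\]

For a desired descent rate $\alpha_d$, the SAC action minimizes $\frac12(\la G_t,u\ra-\alpha_d)^2+\frac12|u|^2$ and equals $\alpha_dG_t/(1+|G_t|^2)$. This is \cite[Theorem~2.1]{BHS} with identity weight and with reference value zero at the application time. We choose $\alpha_d=-k(1+|G_t|^2)$, so that the action is $-kG_t$. As in the computations of \cite{BHS}, it is applied at once and held for one sampling period. For $N\in\mathbb N$ let
\[
 \delta=T/N,\qquad t_j=j\delta,\qquad k=\delta^{-a}.
\]
At time $t_j$, $0\le j<N$, the controller performs these steps:
\begin{enumerate}
\item measure $y_j=y(t_j)$ and draw a new independent Brownian motion $W^j$;
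\item compute the prediction from $y_j$ driven by $W^j$, and its adjoint state;
\item form $G_j=G_{t_j}(y_j)$ and apply $u(t)=-kG_j$ on $[t_j,t_{j+1})$.
\end{enumerate}

\subsection{The averaged cost}

The following averages appear only in the analysis of this controller:
\[
 V_t=\EE J_t,\qquad g_t=\EE G_t=B^*\nabla V_t,\qquad K_t=B^*D^2V_t\,B.
\]
The functions $J_t$, for every path, and $V_t$ are bounded by $C$ together with three derivatives. In particular $G_t$, $g_t$ and $K_t$ are bounded and Lipschitz in $y$ with constant $C$.

\begin{lemma}\label{lem:short}
Let $y\in H$, $0\le s\le T$ and $\Delta_s=Y_s(y)-S_sy$. For integrable controls $u,u'$ and the common initial state $y$,
\begin{equation}\label{eq:impulse}
 \Big|y^u(s)-y^{u'}(s)-B\int_0^s(u-u')\,dr\Big|\le Cs^\vartheta\int_0^s|u-u'|\,dr.
\end{equation}
For every path, and also with $S_s$ in place of $Y_s$,
\begin{equation}\label{eq:deriv}
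 \|DY_sB-B\|+\|D^2Y_s\|\le Cs^\vartheta.
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\begin{gathered}
 \|\Delta_s\|_4\le Cs^{1/2},\qquad |\EE\Delta_s|\le Cs^{1+\vartheta},\\
 \|\Delta_s-BW_s\|_2+\|(DY_s-DS_s)B\|_2\le Cs^{1/2+\vartheta}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
We use throughout that $\int_0^s\|e^{rA}\|_{H_-\to H}\,dr\le Cs^\vartheta$. On $[0,s]$ we have $|y^u-y^{u'}|\le C\int_0^s|u-u'|$. Inserting this into \eqref{eq:mild} and using the bound on $e^{rA}B-B$ gives \eqref{eq:impulse}. Differentiating \eqref{eq:mild} gives
\begin{equation}\label{eq:var}
 DY_s=e^{sA}+\int_0^se^{(s-r)A}DF(Y_r)DY_r\,dr.
\end{equation}
This identity and its derivative imply \eqref{eq:deriv}.

Next,
\[
 \Delta_s=Z_s+\int_0^se^{(s-r)A}\big(F(Y_r)-F(S_ry)\big)\,dr.
\]
The It\^o isometry and Gaussianity give $\|Z_s\|_4\le Cs^{1/2}$ and $\|Z_s-BW_s\|_2\le Cs^{1/2+\vartheta}$. By the inequalities of Minkowski and Gronwall, $\|\Delta_s\|_4\le Cs^{1/2}$. Hence the integral term has $L^2$ norm at most $Cs^{1/2+\vartheta}$. Taylor's formula yields
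\[
 \|\EE[F(Y_r)-F(S_ry)]\|_{H_-}\le M|\EE\Delta_r|+Cr.
\]
Since $\EE Z_s=0$, Gronwall's inequality gives the bound on $\EE\Delta_s$. Finally, subtract from \eqref{eq:var} the same identity for $DS_s$. The difference of the coefficients is at most $M|\Delta_r|$, and Gronwall's inequality gives the last estimate.
\end{proof}

Let $\mathcal F_s$ be generated by $W$ up to time $s$. We have $Y_{s+r}=\tilde Y_r\circ Y_s$, where $\tilde Y$ is driven by the independent Brownian motion $W_{s+\cdot}-W_s$. Hence, for $t+s\le T$,
\begin{equation}\label{eq:markov}
 \EE[J_t(y)\mid\mathcal F_s]=V_{t+s}(Y_s(y))+\mathcal R_s(y).
\end{equation}
In case (S) we have $\mathcal R_s=0$. In case (M), with $\phi_r=\EE[\phi\circ Y_r]$,
\begin{equation}\label{eq:rem}
 \mathcal R_s=\int_0^se^{-\beta r}\phi(Y_r)\,dr-(1-e^{-\beta s})V_0(Y_s)-\int_{T-s}^Te^{-\beta(s+r)}\phi_r(Y_s)\,dr.
\end{equation}
In both cases $\mathcal R_s$ and its first two derivatives are bounded by $Cs$. By the uniform bounds on the derivatives, \eqref{eq:markov} may be differentiated twice in $y$.

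\begin{lemma}\label{lem:V}
For $y\in H$ and $0\le t<t+s\le T$,
\begin{gather}
 |g_{t+s}(S_sy)-g_t(y)|+\|K_{t+s}(S_sy)-K_t(y)\|\le Cs^\vartheta,\label{eq:slow}\\
 \big|\EE V_{t+s}(Y_s(y))-V_{t+s}(S_sy)-\tfrac s2\tr K_t(y)\big|\le Cs^{1+\vartheta},\label{eq:kolm}\\
 \big\|s^{-1}\EE[G_t(y)W_s^\top]-K_t(y)\big\|\le Cs^\vartheta.\label{eq:cov}
\end{gather}
\end{lemma}

\begin{proof}
Take expectations in \eqref{eq:markov} and differentiate once or twice along the columns of $B$. By \eqref{eq:deriv},
\[
 g_t(y)=\EE g_{t+s}(Y_s)+O(s^\vartheta),\qquad K_t(y)=\EE K_{t+s}(Y_s)+O(s^\vartheta).
\]
Since $\EE|\Delta_s|\le Cs^{1/2}$, this proves \eqref{eq:slow}.

For \eqref{eq:kolm}, expand $V_{t+s}$ to second order at $S_sy$ and use \eqref{eq:moments}. The linear term has mean $O(s^{1+\vartheta})$. The quadratic term has mean $\frac s2\tr K_{t+s}(S_sy)+O(s^{1+\vartheta})$, and the remainder has mean $O(s^{3/2})$. Now apply \eqref{eq:slow}.

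Differentiating \eqref{eq:markov} once and using \eqref{eq:deriv} and \eqref{eq:moments}, we get
\begin{align*}
 \EE[G_t(y)\mid\mathcal F_s]&=(DY_sB)^*\nabla V_{t+s}(S_sy+\Delta_s)+O(s)\\
 &=(DS_sB)^*\nabla V_{t+s}(S_sy)+K_{t+s}(S_sy)W_s+\mathcal E,
\end{align*}
with $\|\mathcal E\|_2\le Cs^{1/2+\vartheta}$. The first term in the last line is deterministic. Multiplying by $W_s^\top$, taking expectations and using \eqref{eq:slow} gives \eqref{eq:cov}.
\end{proof}

\subsection{Escape from negative curvature}

Fix $\eps\in(0,1)$. We write $C_\eps$ and $c_\eps$ for constants of the form $C\eps^{-q}$ and $\eps^q/C$, and $o(1)$ for quantities bounded by $C_\eps\delta^b$. Here $q,b>0$ depend only on $a$ and $\vartheta$. In the rest of this section, ``$\delta$ small'' means that finitely many terms $o(1)$ are below given constants $c_\eps$. This is ensured by a condition of the form
\begin{equation}\label{eq:rate}
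 \delta\le(\eps/C_0)^\kappa,\qquad C_0=C_0(M,\vartheta,T,d,a),\quad\kappa=\kappa(a,\vartheta).
\end{equation}

Choose $\tau=\eps^{1/\vartheta}/C\le\min\{\eps,T\}$ so that the right-hand side of \eqref{eq:cov} is at most $\eps/2$ for $s=\tau$. Put
\[
 \eta=k\delta,\quad \Lambda=\frac2\eps\log\frac1\delta,\quad n=1+\lceil\Lambda/\eta\rceil,\quad h=n\delta,\quad\rho=k^{-\vartheta/2}.
\]
Since $a<\frac12$, for small $\delta$ we have $\eta\le\delta^{1/2}\le1/k$, $\Lambda\ge1$, $n\eta\le3\Lambda$ and $h\le3\Lambda/k$. Consequently
\begin{equation}\label{eq:small}
 h/\tau,\qquad h^\vartheta\Lambda/\rho,\qquad\Lambda\rho,\qquad\eta\Lambda/\rho^2\qquad\text{are all }o(1).
\end{equation}
Write $g_j=g_{t_j}(y_j)$ and $K_j=K_{t_j}(y_j)$. We call step $j$ \emph{unstable} if $t_j\le T-\tau$ and $K_j$ has an eigenvalue $\le-\eps$. For small $\delta$ we have $h\le\tau$, so the $n$ steps beginning with an unstable step lie in $[0,T]$.

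\begin{proposition}\label{prop:escape}
For small $\delta$, on the event that step $j$ is unstable,
\[
 \EE\Big[\sum_{i=j}^{j+n-1}\eta|g_i|^2\Bigm|W^0,\dots,W^{j-1}\Big]\ge c_\eps\frac{\rho^2}{\Lambda}.
\]
\end{proposition}

\begin{proof}
We condition on the past and count the steps from $j$, so that $y_j=y$ is deterministic and has index $0$. Let $K=K_j$, let $-\lambda\le-\eps$ be its smallest eigenvalue, and let $v$ be a corresponding unit eigenvector.

\emph{Step 1: two coupled loops.} Run a second closed loop from $y$, marked by primes. It uses an independent Brownian motion at step $0$ and the same Brownian motions as the first loop afterwards. By \eqref{eq:cov},
\[
 \EE[\la v,G_0\ra\la v,W^0_\tau\ra]\le-\eps\tau/2.
\]
By the Cauchy--Schwarz inequality, $\la v,G_0\ra$ has variance at least $\eps^2\tau/4$. Thus the bounded random variable $X=\la v,G_0-G_0'\ra$ satisfies $\EE X^2\ge\eps^2\tau/2$. Hence there is a constant $c_*$ of type $c_\eps$ with
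\begin{equation}\label{eq:kick}
 \PP(|X|\ge2c_*)\ge2c_*.
\end{equation}
For $1\le i\le n$ put
\[
 \xi_i=-\eta\sum_{l<i}G_l,\qquad\zeta_i=\xi_i-\xi_i',\qquad w_i=\eta\sum_{l<i}|G_l-G_l'|\ge|\zeta_i|.
\]
From \eqref{eq:impulse} and \eqref{eq:small} we obtain
\begin{equation}\label{eq:local}
 |y_i-S_{i\delta}y-B\xi_i|\le Ch^\vartheta\Lambda\le\rho,\qquad|y_i-y_i'-B\zeta_i|\le\rho w_i.
\end{equation}
The first bound also holds for the primed loop. Let $I_i$ be the indicator of the event that $|\xi_l|,|\xi_l'|\le\rho$ for all $1\le l\le i$. It is determined by the draws before step $i$.

\emph{Step 2: linearization of the difference.} For $1\le i<n$ write
\[
 G_i-G_i'=K\zeta_i+e_i+\tilde e_i,\qquad e_i=g_i-g_i'-K\zeta_i.
\]
The $\tilde e_i$ are martingale differences. Both loops use the same path at step $i$, so
\begin{equation}\label{eq:lip}
 |G_i-G_i'|+|\tilde e_i|\le C|y_i-y_i'|\le C(|\zeta_i|+\rho w_i)\le Cw_i.
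\end{equation}
If $I_i=1$, the segment between $y_i$ and $y_i'$ lies within distance $C\rho$ of $S_{i\delta}y$. By \eqref{eq:slow} and Lipschitz continuity, $\|K_{t_i}-K\|\le C\rho$ on this segment. Integrating the derivative of $g_{t_i}$ along the segment and using \eqref{eq:local} gives
\[
 I_i|e_i|\le C\rho I_iw_i.
\]
Let $L=\mathrm{Id}-\eta K$ and $\mu=1+\eta\lambda$. For small $\delta$ we have $\eta\|K\|\le1$, and hence $\|L\|=\mu$. Define
\[
 \hat\zeta_i=L^{i-1}\zeta_1+r_i,\qquad r_i=-\eta\sum_{l=1}^{i-1}L^{i-1-l}I_l(e_l+\tilde e_l).
\]
Since $\zeta_{i+1}=L\zeta_i-\eta(e_i+\tilde e_i)$, we have $\hat\zeta_i=\zeta_i$ whenever $I_i=1$. Consider the finite numbers
\[
 \bar w=\max_{1\le i\le n}\mu^{1-i}\|I_iw_i\|_2,\qquad\bar r=\max_{1\le i\le n}\mu^{1-i}\|r_i\|_2.
\]
The triangle inequality for the terms $e_l$ and orthogonality for the terms $\tilde e_l$ give
\[
 \bar r\le C(n\eta\rho+\eta\sqrt n)\,\bar w=o(1)\,\bar w.
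\]
On the other hand, \eqref{eq:lip} implies
\[
 I_iw_i\le|\zeta_1|+C\eta\sum_{l=1}^{i-1}\big(|\hat\zeta_l|+\rho I_lw_l\big).
\]
We have $|\zeta_1|\le C\eta$ and $\eta\sum_{l=1}^{i-1}\mu^{l-1}\le\mu^{i-1}/\lambda$. Therefore $\bar w\le C\eps^{-1}(\eta+\bar r+\rho\bar w)$. For small $\delta$ the two inequalities yield
\begin{equation}\label{eq:error}
 \bar w\le C_\eps\eta,\qquad\bar r=o(1)\,\eta.
\end{equation}

\emph{Step 3: separation.} We have
\[
 \la v,\hat\zeta_n\ra=-\eta\mu^{n-1}X+\la v,r_n\ra,\qquad\mu^{n-1}\ge e^{(n-1)\eta\eps/2}\ge1/\delta.
\]
By \eqref{eq:error} and Chebyshev's inequality, $\PP(|r_n|>c_*\eta\mu^{n-1})\le c_*$ for small $\delta$. Together with \eqref{eq:kick}, this shows that with probability at least $c_*$,
\[
 |\hat\zeta_n|\ge c_*\eta/\delta=c_*k>2\rho.
\]
On this event $I_n=0$, since otherwise $|\hat\zeta_n|=|\zeta_n|\le2\rho$. The two loops have the same law, so $\PP(\max_{i\le n}|\xi_i|>\rho)\ge c_*/2$. Split $G_l=g_l+(G_l-g_l)$ in the definition of $\xi_i$. The inequalities of Cauchy--Schwarz and Doob give
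\[
 \frac{c_*}2\rho^2\le\EE\max_{i\le n}|\xi_i|^2\le6\Lambda\,\EE\sum_{l<n}\eta|g_l|^2+C\eta\Lambda.
\]
By \eqref{eq:small}, the last term can be absorbed on the left.
\end{proof}

\subsection{Comparison with the average prediction}

The mean change of the averaged cost that white noise would produce during step $j$ is
\[
 \mathcal D_j=\EE\big[V_{t_{j+1}}(Y_\delta(y))\big]\Big|_{y=y_j}-V_{t_j}(y_j).
\]
By \eqref{eq:markov}, $\mathcal D_j=0$ in case (S) and $|\mathcal D_j|\le C\delta$ in case (M).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold and let the cost be \textup{(S)} or \textup{(M)}. There are constants $C_0$ and $\kappa$ as in \eqref{eq:rate} with the following property. For all $\eps\in(0,1)$, all $\delta=T/N\le(\eps/C_0)^\kappa$ and all $y_0\in H$, with probability at least $1-k^{-1/3}$,
\begin{equation}\label{eq:main}
 V_{t_i}(y_i)\le V_0(y_0)+\sum_{j<i}\mathcal D_j+\eps\qquad\text{for all }0\le i\le N.
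\end{equation}
In case (S) this gives $\phi(y(T))\le\EE\phi(Y_T(y_0))+\eps$.
\end{theorem}

\begin{proof}
By \eqref{eq:impulse}, $y_{j+1}=S_\delta y_j-\eta BG_j+O(\eta\delta^\vartheta)$. Expand $V_{t_{j+1}}$ at $S_\delta y_j$ and use \eqref{eq:slow}, \eqref{eq:kolm} and $\delta\le\eta\le\delta^\vartheta$. This gives
\begin{equation}\label{eq:step}
 V_{t_{j+1}}(y_{j+1})-V_{t_j}(y_j)=\mathcal D_j-\frac\delta2\tr K_j-\eta|g_j|^2-\eta\la g_j,G_j-g_j\ra+O(\eta\delta^\vartheta).
\end{equation}
The error terms add up to at most $C\delta^{\vartheta-a}=o(1)$. The terms $\la g_j,G_j-g_j\ra$ are martingale differences, and $V$ and $K$ are bounded. Summing and taking expectations therefore yields
\begin{equation}\label{eq:budget}
 \EE\sum_{j<N}\eta|g_j|^2\le C.
\end{equation}

Let $N_*$ be the number of unstable steps. Sum the estimate of Proposition~\ref{prop:escape} over $j$ and take expectations. Each term of \eqref{eq:budget} is counted at most $n$ times, so $c_\eps\rho^2\Lambda^{-1}\EE N_*\le Cn$. Thus
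\[
 \PP(\delta N_*>\eps)\le C_\eps h\Lambda\rho^{-2}\le C_\eps\Lambda^2k^{-1/2}=o(1)\,k^{-1/3}.
\]
By Doob's inequality and \eqref{eq:budget},
\[
 \PP\Big(\max_{i\le N}\Big|\sum_{j<i}\eta\la g_j,G_j-g_j\ra\Big|>\eps\Big)\le\frac{C\eta}{\eps^2}=o(1)\,k^{-1/3}.
\]
For small $\delta$ the two events together have probability at most $k^{-1/3}$. Suppose that neither occurs. At a step with $t_j\le T-\tau$ that is not unstable, $-\tr K_j\le d\eps$. Hence, for every $i$,
\[
 -\sum_{j<i}\delta\tr K_j\le dT\eps+C(\delta N_*+\tau+\delta)\le C\eps.
\]
Summing \eqref{eq:step} gives \eqref{eq:main} with $C\eps$ in place of $\eps$. It remains to replace $\eps$ by $\eps/C$.
\end{proof}

The random part $\eta\sum_j(G_j-g_j)$ of the integrated control has mean square at most $Ck^2\delta$, which tends to zero. So the plant does not explore the state space by diffusion. The randomness is needed only to leave points of negative curvature.

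\section{The SAC feedback for nonconvex problems}\label{sec:closed}

We now choose costs for which it is enough to do as well as the average prediction. The link to open-loop controls is the following standard estimate.

\begin{lemma}\label{lem:tube}
Under Assumption~\ref{ass:main}, for all $y_0\in H$, $u\in L^2(0,T;\RR^d)$ and $r>0$,
\[
 \PP\Big(\sup_{s\le T}|Y_s(y_0)-y^u(s)|<r\Big)\ge e^{-\|u\|_{L^2}^2/2}\,\PP\Big(\sup_{s\le T}|Z_s|<r/C\Big)>0.
\]
\end{lemma}

\begin{proof}
By Lipschitz dependence in \eqref{eq:mild}, the event on the left contains $\{\sup|Z-z^u|<r/C\}$. By the Cameron--Martin formula, the latter has probability
\[
 e^{-\|u\|_{L^2}^2/2}\,\EE\Big[\mathbf 1_{\{\sup|Z|<r/C\}}\,e^{-\int_0^T\la u,dW\ra}\Big].
\]
The symmetry $W\mapsto-W$ allows us to replace the last exponential by a hyperbolic cosine, which is at least one. Finally, a centered Gaussian measure on a separable Banach space gives positive mass to every ball around the origin.
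\end{proof}

\subsection{Global near-optimality}\label{subsec:global}

As in \cite{BHS}, consider the stage cost
\[
 J_1(u)=\int_0^Tl_1(y^u(t))\,dt+m(y^u(T)),\qquad J^*=\inf_{u\in L^2(0,T;\RR^d)}J_1(u).
\]
Let $J_1(\dot W)$ denote the same cost evaluated along $Y(y_0)$. We add the accumulated cost to the state by $\dot c=l_1(y)$, $c(0)=0$. We then use (S) with $\phi(y,c)=\chi(c+m(y))$, where $\chi\in C_b^3(\RR)$. The action is
\begin{equation}\label{eq:action}
 u(t)=-k\,\chi'\big(c(t_j)+\hat J_j\big)\,B^*p_j(0),\qquad t\in[t_j,t_{j+1}),
\end{equation}
where $\hat J_j$ is the predicted remaining cost and $p_j$ is the adjoint state for $l_1$ and $m$. Thus $\chi$ only determines how the descent rate $\alpha_d$ depends on the predicted cost.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:main} hold, and let $l_1,m\ge0$ be of class $C^3$ with first three derivatives bounded by $M$. Fix $y_0\in H$ and $\eps\in(0,1)$. Then $P_\theta=\PP(J_1(\dot W)\le\theta)$ is positive for every $\theta>J^*$, and the closed-loop control \eqref{eq:action} has the following properties.
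\begin{enumerate}
\item[(i)] Fix $\chi_0\in C^3(\RR;[0,1])$, nondecreasing, with $\chi_0(0)=0$ and $\chi_0(1)=1$. Let $\theta>J^*$ and $\chi(s)=\eps^3\chi_0((s-\theta)/\eps)$. There is $C_1=C_1(M,\vartheta,T,d,a,\chi_0)$ such that
\[
 \delta\le(\eps^3P_\theta/C_1)^\kappa\quad\Longrightarrow\quad\PP\big(J_1(u)<\theta+\eps\big)\ge1-k^{-1/3}.
\]
\item[(ii)] Let $\chi(s)=-e^{-\gamma s}$ for $s\ge0$, where $\gamma\ge\frac2\eps\log(2/P_{J^*+\eps/2})$. Then, for all sufficiently small $\delta$,
\[
 \PP\big(J_1(u)\le J^*+\eps\big)\ge1-k^{-1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The cost is Lipschitz in the trajectory. Lemma~\ref{lem:tube}, applied to a control with cost below $\theta$, gives $P_\theta>0$. The extended system satisfies Assumption~\ref{ass:main} on $H\times\RR$. Hence Theorem~\ref{thm:main} bounds $\chi(J_1(u))$ by $\EE\chi(J_1(\dot W))$ plus a tolerance of our choice.

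(i) The $C_b^3$ norm of $\phi$ is bounded independently of $\eps$ and $\theta$, and $\EE\chi(J_1(\dot W))\le\eps^3(1-P_\theta)$. With tolerance $\eps^3P_\theta/2$ we obtain $\chi(J_1(u))<\eps^3$, which implies $J_1(u)<\theta+\eps$.

(ii) Put $\theta=J^*+\eps/2$. Then $\EE\chi(J_1(\dot W))\le-P_\theta e^{-\gamma\theta}$. With tolerance $\frac12P_\theta e^{-\gamma\theta}$ we obtain $e^{-\gamma J_1(u)}\ge\frac12P_\theta e^{-\gamma\theta}$. Therefore $J_1(u)\le\theta+\gamma^{-1}\log(2/P_\theta)\le J^*+\eps$.
\end{proof}

The controller in (ii) needs no target level. It acts most strongly when the prediction is good. The rule suggested in \cite{BHS} does the opposite, since it makes $|\alpha_d|$ proportional to the predicted cost.

\subsection{Reaching a target with a moving horizon}

In case (M) the function $V=V_t$ does not depend on $t$, and the controller needs neither a clock nor a memory.

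\begin{theorem}\label{thm:moving}
Let Assumption~\ref{ass:main} hold, let $\phi\in C_b^3(H)$ with $\phi\le0$, and put $\mathcal O=\{\phi<0\}$. Let $T_*\le T$, and suppose that some $L^2$ control steers $y_0$ into $\mathcal O$ at a time less than $T_*$. Then for every sufficiently large $\beta$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$, the closed loop for \textup{(M)} meets $\mathcal O$ during $[0,T_*]$ with probability at least $1-k^{-1/3}$.
\end{theorem}

\begin{proof}
The given trajectory lies in $\mathcal O$ on some interval $[s_1,s_2]$ with $s_1<s_2<T_*$. By Lemma~\ref{lem:tube}, $-V(y_0)\ge c_1e^{-\beta s_2}$ with $c_1>0$ independent of $\beta$. Fix $\beta$ so large that
\begin{equation}\label{eq:beta}
 \tfrac14c_1e^{\beta(T_*-s_2)}>T\sup|\phi|.
\end{equation}
From now on constants may depend on $\beta$. Put $v_j=-V(y_j)\in[0,T\sup|\phi|]$.

Suppose that \eqref{eq:main} holds with a tolerance $\eps\le v_0/4$ and that the closed loop avoids $\mathcal O$ on $[0,T_*]$. Since $\phi\le0$, \eqref{eq:markov} and \eqref{eq:rem} give
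\[
 V(y)\ge e^{-\beta\delta}\EE V(Y_\delta(y))-\int_0^\delta\EE|\phi(Y_r(y))|\,dr.
\]
Let $t_{j+1}\le T_*$ and $r\le\delta$. Then $\phi(y(t_j+r))=0$ and $|y(t_j+r)-S_ry_j|\le C\eta$. By \eqref{eq:moments}, the integrand at $y=y_j$ is at most $C\delta^{1/2}$. Hence $\mathcal D_j\le-\beta\delta v_j+C\delta^{3/2}$. For small $\delta$, \eqref{eq:main} then yields
\[
 v_i\ge\frac{v_0}2+\beta\delta\sum_{j<i}v_j\qquad\text{whenever }t_i\le T_*.
\]
By induction, $v_i\ge\frac12v_0(1+\beta\delta)^i$. For $i=\lfloor T_*/\delta\rfloor$ and small $\delta$, this is at least $\frac14v_0e^{\beta T_*}$, which contradicts \eqref{eq:beta}.
\end{proof}

\subsection{Exponential stabilization}

Let $F(0)=0$. We assume that there are $R,\bar u>0$ and $q\in(0,1)$ such that
\begin{equation}\label{eq:contract}
 \text{for each }|y_0|\le R\text{ there is }u\text{ with }\|u\|_{L^2(0,T)}\le\bar u|y_0|\text{ and }|y^u(T)|\le q|y_0|.
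\end{equation}
This condition holds for large $T$ whenever any control strategy achieves a bound $|y(t)|+|u(t)|\le\mathrm{const}\cdot e^{-\omega t}|y_0|$ on the ball, with $\omega>0$. In this sense it is necessary for exponential stabilization.

Choose $q<q_1<q_2<q_3<1$ and $\phi\in C_b^3(H;[0,1])$ with $\phi(x)=0$ for $|x|\le q_1$ and $\phi(x)=1$ for $|x|\ge q_2$. On the stage $[\ell T,(\ell+1)T]$ put $\sigma_\ell=|y(\ell T)|$. If $0<\sigma_\ell\le R$, apply SAC with cost (S) to the equation for $x=y/\sigma_\ell$ and multiply the actions by $\sigma_\ell$. In the original variables, the reference control is then $\sigma_\ell\dot W$. Otherwise apply the zero control.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass:main} and \eqref{eq:contract} hold, with $F(0)=0$. For every $\eps>0$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and all $|y_0|\le R$, with probability at least $1-\eps$,
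\[
 |y(\ell T)|\le q_3^\ell|y_0|\quad\text{for all }\ell\in\mathbb N,\qquad|y(t)|\le Ck\,q_3^{\lfloor t/T\rfloor}|y_0|\quad\text{for all }t\ge0.
\]
If $F$ is linear, one may take $R=\infty$, and then $\sup_tq_3^{-t/T}|y(t)|<\infty$ almost surely for every $y_0\in H$.
\end{theorem}

\begin{proof}
The rescaled equation has the nonlinearity $x\mapsto F(\sigma x)/\sigma$. For $0<\sigma\le R$, its first three derivatives are bounded by $M\max\{1,R^2\}$. If $F$ is linear, it does not depend on $\sigma$. By \eqref{eq:contract} and Lemma~\ref{lem:tube}, there is $P_0>0$ such that $V_0(x)\le1-P_0$ for all such $\sigma$ and all $|x|=1$.

Apply Theorem~\ref{thm:main} with tolerance $P_0/2$. Given the past, and on the event $\sigma_\ell\le R$, we have $\sigma_{\ell+1}\le q_2\sigma_\ell$ with probability at least $1-k^{-1/3}$. In every case $|u|\le Ck\sigma_\ell$ during the stage, and therefore $|y(t)|\le Ck\sigma_\ell$. For small $\delta$ it follows that, on $\{\sigma_\ell\le R\}$,
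\[
 \EE\big[\sigma_{\ell+1}^{1/4}\mid\text{past}\big]\le\big(q_2^{1/4}+Ck^{-1/12}\big)\sigma_\ell^{1/4}\le(q_3\sigma_\ell)^{1/4}.
\]
Let $y_0\ne0$ and $X_\ell=(q_3^{-\ell}\sigma_\ell/\sigma_0)^{1/4}$. Stopped when it first exceeds $1$, this process is a nonnegative supermartingale. With probability at least $1-\ell_0k^{-1/3}$, each of the first $\ell_0$ stages contracts by the factor $q_2$. The maximal inequality, applied from time $\ell_0$ on, gives
\[
 \PP\Big(\sup_\ell X_\ell>1\Big)\le\ell_0k^{-1/3}+(q_2/q_3)^{\ell_0/4}.
\]
Choose first $\ell_0$ and then $\delta_0$ to make this at most $\eps$. If $F$ is linear and $R=\infty$, then $X_\ell$ is a nonnegative supermartingale without stopping, and hence almost surely bounded.
\end{proof}

\section{Applications and finite-dimensional models}\label{sec:examples}

\subsection{Constrained and nonlinear inputs}

Consider the problem
\begin{equation}\label{eq:general}
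 \min\int_0^Tl_1(y,v)\,dt+m(y(T)),\qquad\dot y=Ay+f(y,v),\quad y(0)=y_0,\quad v(t)\in[-\bar v,\bar v]^d.
\end{equation}
It includes control costs and bilinear terms. After adding time to the state, it also includes the dynamics $Ay+f(t,y)v$ of \cite{BHS}. We set $v=\bar v\sin\xi$ componentwise, with $\dot\xi=u$ and $\xi(0)=0$, and let SAC choose $u$. The input $v$ seen by the plant is then continuous and admissible for every gain.

\begin{corollary}\label{cor:general}
Let $A$ satisfy the semigroup bounds of Assumption~\ref{ass:main}. Let $f\colon H\times\RR^d\to H_-$ and $l_1,m\ge0$ be of class $C^3$, with first three derivatives bounded on bounded sets. Suppose that the solutions from $y_0$ for measurable admissible $v$ exist on $[0,T]$ and are uniformly bounded in $H$. Then the conclusions of Theorem~\ref{thm:global} hold for the state $(y,\xi)$, with constants depending on these data and with $J^*$ equal to the infimum in \eqref{eq:general} over all measurable admissible $v$.
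\end{corollary}

\begin{proof}
Multiply $f$, $l_1$ and $m$ by a smooth cutoff in $|y|^2$ that equals one on a neighborhood of a closed ball containing all admissible trajectories. The system for $(y,\xi)$ then satisfies the hypotheses of Theorem~\ref{thm:global}. Indeed, its control operator $u\mapsto(0,u)$ is left unchanged by the semigroup. Each prediction continues an admissible trajectory up to time $T$ with an admissible input. So the cutoff affects neither the predictions, nor their adjoint states, nor the closed loop.

It remains to compare the infima. Given an admissible $v$, approximate $\arcsin(v/\bar v)$ almost everywhere by smooth functions $\xi_i$ with $\xi_i(0)=0$. Then $\bar v\sin\xi_i\to v$ in $L^q(0,T)$ for every finite $q$. Take $q>1/\vartheta$. The inequalities of H\"older and Gronwall give uniform convergence of the states, and hence convergence of the costs.
\end{proof}

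\subsection{Unstable heat equation}

Consider, on $(0,1)$ with homogeneous Dirichlet conditions,
\[
 y_t=y_{xx}+\mu y+\mathbf 1_{(x_1,x_2)}(x)\,u(t).
\]
This is the benchmark of \cite{BHS}, but with a single scalar input on a subinterval. The sine coefficients of the actuator are $O(1/j)$. Hence Assumption~\ref{ass:main} holds with $H=H_-=L^2(0,1)$ and $\vartheta=1/5$. By the Hautus test \cite[Section~5.2]{CZ}, the system is exponentially stabilizable exactly if $\int_{x_1}^{x_2}\sin(j\pi x)\,dx\ne0$ for all $j\ge1$ with $j^2\pi^2\le\mu$. In that case, for large $T$ and small $\delta$, Theorem~\ref{thm:stab} gives almost sure exponential decay from every initial state, whatever the number of unstable modes.

For boundary control, omit the distributed input and impose $y(t,0)=0$, $y(t,1)=v(t)$, $\dot v=u$. Then $w=y-xv$ satisfies
\[
 w_t=w_{xx}+\mu w+\mu xv-xu
\]
with homogeneous boundary conditions. The system for $(w,v)$ again satisfies Assumption~\ref{ass:main} with $\vartheta=1/5$. The normalized sine coefficients of $y$ obey $\dot y_j=(\mu-j^2\pi^2)y_j\pm\sqrt2j\pi v$. Any finite set of these equations, together with $\dot v=u$, is controllable. So the same conclusion holds for every $\mu$.

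\subsection{Navier--Stokes equations}

On the two-dimensional torus consider
\[
 y_t=\nu\Delta y-\Pi(y\cdot\nabla y)+\sum_{i=1}^dv_i(t)b_i.
\]
Here $\nu>0$, $\Pi$ is the Leray projection, $b_i\in L^2$, and all fields are divergence free with mean zero. Take $H=H^1$ and $H_-=H^{-1/2}$. Since $L^{4/3}\subset H^{-1/2}$, the nonlinearity is a bounded quadratic map from $H$ to $H_-$. The semigroup bounds hold with $\vartheta=1/4$. Uniformly bounded inputs give uniformly bounded solutions in $H^1$ \cite{Temam}. Thus Corollary~\ref{cor:general} applies for every viscosity, for instance to quadratic tracking or enstrophy costs.

Now let $d=4$, and let the $b_i$ be the real Fourier modes with wave vectors $\pm(1,0)$ and $\pm(1,1)$. Agrachev and Sarychev \cite{AS} proved the following: for any $T>0$, bounded controls of this form steer any smooth initial field into any $L^2$ neighborhood of any smooth target field at time $T$.

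\begin{corollary}\label{cor:NS}
Consider these four modes. Let $\nu,T>0$, $\eps\in(0,1)$, and let $y_0,y_d$ be smooth. Apply the controller of Corollary~\ref{cor:general} with $l_1=0$ and $m(y)=\|y-y_d\|_{L^2}^2$. Choose $\chi$ as in Theorem~\ref{thm:global}\textup{(i)}, with level and tolerance both equal to $\eps^2/2$. If $\bar v$ is sufficiently large and then $\delta$ is sufficiently small,
\[
 \PP\big(\|y(T)-y_d\|_{L^2}<\eps\big)\ge1-k^{-1/3}.
\]
\end{corollary}

\begin{proof}
By \cite{AS}, $J^*<\eps^2/2$ for large $\bar v$. Now apply Corollary~\ref{cor:general}.
\end{proof}

With zero reference control, SAC can fail completely on this problem. Let $y_0=0$ and let $y_d\ne0$ be orthogonal to the four modes. The prediction is zero and the adjoint state remains orthogonal to the actuators. All actions vanish, for any horizon, gain and application time, and the fluid stays at rest.

\subsection{Finite-dimensional models and continuous application}

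The constants in Theorem~\ref{thm:main} do not involve the dimension of $H$. They are therefore uniform over Galerkin models that satisfy its hypotheses uniformly.

In finite dimensions one can also apply the averaged gradient continuously, as is done for the deterministic gradient in \cite[Section~3]{BHS}. The closed loop then contains no randomness, and a volume argument in the spirit of Rantzer \cite{Rantzer} replaces Proposition~\ref{prop:escape}. The existence of smooth almost globally stabilizing feedback laws was studied by Rifford \cite{Rifford}. Deterministic laws obtained by reversing a diffusion are analyzed in \cite{EGP} for driftless and linear systems.

\begin{proposition}\label{prop:det}
Let $\dim H<\infty$, let Assumption~\ref{ass:main} hold, and put $f(y)=Ay+F(y)$.
\begin{enumerate}
\item[(i)] In case \textup{(S)}, apply $u=-kg_t(y)$ with any $k\ge1$. The set of $|y_0|\le R$ for which $\phi(y(T))\ge V_0(y_0)+\eps$ has Lebesgue measure at most $C'(R+k)^{\dim H}e^{-2k\eps}$. The constant $C'$ is independent of $R$, $k$ and $\eps$.
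\item[(ii)] In case \textup{(M)}, let $\phi\le0$ have compact support and let $\beta>\sup|\dv f|$. Suppose that every state can be steered into $\mathcal O=\{\phi<0\}$ by an $L^2$ control in time less than $T$. Then $V<0$, and for every $k\ge\frac12$ the static feedback $u=-kB^*\nabla V(y)/|V(y)|$ steers almost every initial state into $\mathcal O$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof $C'$ denotes constants depending on the model.

(i) The backward Kolmogorov equation reads $\partial_tV+\la f,\nabla V\ra+\frac12\tr K=0$. Let $\mathcal J(t)$ be the Jacobian determinant of the closed-loop flow. Along a trajectory,
\[
 \frac d{dt}V_t(y)=-\tfrac12\tr K_t-k|g_t|^2,\qquad\frac d{dt}\log\mathcal J=\dv f-k\tr K_t.
\]
Hence $\log\mathcal J(T)\ge2k\eps-T\sup|\dv f|$ on the set in question. The flow is injective and maps this set into a ball of radius $C'(R+k)$. A change of variables gives the claim.

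(ii) Here $C'$ may also depend on $k$. By Lemma~\ref{lem:tube}, $\psi=-V$ is positive. Integrating the Kolmogorov equation against $e^{-\beta s}$ gives, outside $\mathcal O$,
\[
 \mathcal L\psi:=\la f,\nabla\psi\ra+\tfrac12\tr(B^*D^2\psi B)=\beta\psi+\phi-e^{-\beta T}\EE\phi(Y_T)\ge\beta\psi.
\]
The closed-loop vector field is $X=f+kBB^*\nabla\log\psi$. With $c_0=\beta-\sup|\dv f|>0$ we obtain, outside $\mathcal O$,
\[
 \psi^{-2k}\dv(\psi^{2k}X)=\dv f+2k\frac{\mathcal L\psi}\psi+k(2k-1)|B^*\nabla\log\psi|^2\ge c_0.
\]
Since $f$ is Lipschitz, a prediction from $y$ can meet the support of $\phi$ only if $|y|\le C'(1+\sup_{s\le T}|W_s|)$. So $\psi$ and $\nabla\psi$ have Gaussian decay, and $\psi^{2k}(1+|X|)$ is integrable.

Let $E_t$ be the set of initial states whose solution exists and avoids $\mathcal O$ on $[0,t]$. On $E_t$, Liouville's formula gives $\psi^{2k}(y(t))\mathcal J(t)\ge e^{c_0t}\psi^{2k}(y_0)$. Changing variables, we find
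\[
 \int_0^\infty\!\!\int_{E_t}\psi^{2k}(y_0)\big(1+|\dot y(t)|\big)\,dy_0\,dt\le\frac1{c_0}\int_H\psi^{2k}(1+|X|)\,dy<\infty.
\]
Thus, for almost every $y_0$, the part of the trajectory before it enters $\mathcal O$ has finite duration and finite length. A whole maximal solution has infinite duration or infinite length, so the trajectory must enter $\mathcal O$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For smooth semilinear systems with finitely many inputs, one prediction and one adjoint state per sample suffice for global near-optimality, and for exponential stabilization under the open-loop condition \eqref{eq:contract}. Both hold with high probability, provided the reference control is random, the sampling is fast and the gain is high. The points at which deterministic SAC stalls are thus due to the fixed reference control, and second-order information is not needed to leave them.

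The difficulty of a nonconvex problem reappears in the sampling rate, through the probability $P_\theta$. We have not optimized the exponent $\kappa$ and have made no numerical tests. Centering the reference control at a nominal feedback, or using importance sampling, may lower the required rate. Other open questions are infinite-dimensional input spaces, hard state constraints, partial observation, stability of the time-invariant controller after it has reached the target, and an infinite-dimensional version of Proposition~\ref{prop:det}.

\end{document}
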